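# The sum of a trace ratio and a trace on the Stiefel manifold: KKT points of every spectral type

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the critical points of

$$\frac{\operatorname{tr}(V^\top AV)}{\operatorname{tr}(V^\top BV)}+\operatorname{tr}(V^\top CV)$$

among $m\times\ell$ matrices with orthonormal columns, where $A,B,C$ are symmetric and $B$ is positive definite. Each critical point selects $\ell$ eigenvalues of a matrix $E(V)$, and Zhang and Li (2014) proved that a global maximizer selects the largest ones. We ask which of the $\binom m\ell$ possible selections occur, and prove that all of them do, without any gap or genericity assumption. Each selection occurs at the minimax level of the corresponding mod 2 Schubert class. This level is the height of a mountain pass of an explicit function of two variables.

The existence and minimax statements extend to a trace plus a function $\Phi$ of any number of traces. Here $\Phi$ is smooth on an open convex set, and its Hessian has everywhere at most one eigenvalue of each sign (at most two for complex Hermitian matrices). For every other smooth $\Phi$, some selection is missing for suitable matrices. Sums of $k$ trace ratios with positive definite denominators realize all selections for all data exactly when $k\le2$ in the real case and $k\le3$ in the complex case.

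**Keywords** trace ratio, Stiefel manifold, nonlinear eigenvalue problem, interior eigenvalues, minimax principle, Schubert class

**MSC(2020)** 15A18, 15A42, 47J10, 58E05, 65H17

## 1 Introduction

Let $A,B,C\in\mathbb R^{m\times m}$ be symmetric, let $B$ be positive definite, and let $1\le\ell<m$. Zhang and Li [19], following the work [18] on $\ell=1$, studied the maximization of

$$f(V)=\frac{\operatorname{tr}(V^\top AV)}{\operatorname{tr}(V^\top BV)}+\operatorname{tr}(V^\top CV),\qquad V^\top V=I_\ell. \tag{1.1}$$

The critical (KKT) points of $f$ are the solutions of the nonlinear eigenvalue problem

$$E(V)V=V[V^\top E(V)V],\qquad E(V)=\frac{A}{\operatorname{tr}(V^\top BV)}-\frac{\operatorname{tr}(V^\top AV)}{[\operatorname{tr}(V^\top BV)]^2}B+C. \tag{1.2}$$

At a solution, the eigenvalues of $V^\top E(V)V$ occupy certain positions $\pi_1<\dots<\pi_\ell$ in the decreasing list of eigenvalues of $E(V)$. We call $\pi=\{\pi_1,\dots,\pi_\ell\}$ a *type* of $V$. By [19, Theorem 4.1], global maximizers have type $\{1,\dots,\ell\}$. Changing signs shows that global minimizers have type $\{m-\ell+1,\dots,m\}$.

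*Which other types must occur?* For a linear eigenvalue problem all of them do. For (1.2) the answer is less clear, because the eigenspace in positions $\pi$ jumps when eigenvalues cross. Convexifying the jumps leads to fixed points that may be mixtures of eigenspaces, and these do not solve (1.2). Classical minimax theory produces KKT points but does not identify their types.

The existence results that we know are of two kinds. Those for general eigenvector-dependent problems [5, 6] use fixed-point theorems and assume a gap between the wanted and unwanted eigenvalues. Those obtained by optimization [2, 14, 18, 19] need no gap but reach only the extreme types. For interior positions, Deidda, Segala and Putti [9] obtain eigenpairs of the graph $p$-Laplacian from saddle points of a spectral energy, assuming that the relevant eigenvalue is simple there.

We treat real and complex matrices together, with $\beta=1$ in the real case and $\beta=2$ in the complex case. Our results are as follows.

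(1) Problem (1.2) has a solution of every type $\pi$. It can be chosen at the max-min value of $f$ over the cycles in the mod 2 Schubert class $\pi$, and this value equals the min-max over the dual class. This is a nonlinear counterpart of Wielandt's principle [17]. It contains [19, Theorem 4.1] as the case of the class of a point.

(2) The same holds for a trace plus a smooth function $\Phi$ of several traces, defined on an open convex set, if $\nabla^2\Phi$ has everywhere at most $\beta$ positive and at most $\beta$ negative eigenvalues. This condition is also necessary for all types to occur for all matrices.

(3) The same holds for sums of at most $\beta+1$ trace ratios with positive definite denominators. With $\beta+2$ ratios, any prescribed type can be missing.

(4) For (1.1), all these critical values are mountain-pass values in a planar rectangle. The cycles cannot in general be replaced by linear subspaces, even for $\ell=1$ and $m=4$.

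Three earlier ideas enter the proof. Selecting a critical value of a function that is quadratic at infinity, with the accompanying duality, comes from the theory of generating functions [15]. Recovering the homology of sets defined by quadratic inequalities from the eigenspaces of a pencil is Agrachev's method; see [1]. Finally, eigenvalue crossings contribute to Morse theory only in certain degrees, as Berkolaiko and Zelenko [3] showed for one ordered eigenvalue of a generic family. We show that the inertia of $\nabla^2\Phi$ both forces the selected critical point to be a true solution and identifies its level, for every $\ell$ and $\pi$.

Section 2 defines types and minimax values. Section 3 proves the main theorem. Section 4 proves its converse and treats sums of ratios. Section 5 gives the planar formula, and Section 6 closes with some remarks.

**Notation.** $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\beta=\dim_{\mathbb R}\mathbb F$. The Hermitian matrices in $\mathbb F^{m\times m}$ form the space $\mathbb H_m$. For $H\in\mathbb H_m$, the eigenvalues are $\lambda_1(H)\ge\dots\ge\lambda_m(H)$, and $n_+(H)$, $n_-(H)$ count the positive and the negative ones. An *index set* is an $\ell$-element subset $\pi$ of $\{1,\dots,m\}$. We put

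$$s_\pi(H)=\sum_{i\in\pi}\lambda_i(H),\qquad \pi^\vee=\{m+1-i:i\in\pi\},$$

so that $s_{\pi^\vee}(-H)=-s_\pi(H)$. The Pauli matrices with entries in $\mathbb F$ are $T_0,\dots,T_\beta$. They form a basis of the traceless part of $\mathbb H_2$, and $\sum_a z_aT_a$ has eigenvalues $\pm|z|$. Smooth means $C^\infty$. We write $\mathsf H_*$ for singular homology, $\mathsf H^*$ for Čech cohomology, and $\mathsf H_c^*$ for its version with compact supports. All coefficients are in $\mathbb Z_2$.

## 2 Types of KKT points and minimax values

### 2.1 Types

Our objectives depend on $V$ only through $P=VV^*$. We therefore work on the Grassmannian $\mathbb G\subset\mathbb H_m$ of orthogonal projectors of rank $\ell$, and write $\phi_A(P)=\operatorname{tr}(AP)$.

Let $U\subset\mathbb R^N$ be open and convex, and let $\Phi:U\to\mathbb R$ be smooth. Call $A_1,\dots,A_N,C\in\mathbb H_m$ *admissible* if $\boldsymbol\phi=(\phi_{A_1},\dots,\phi_{A_N})$ maps $\mathbb G$ into $U$. For admissible matrices, set

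$$f(P)=\Phi(\boldsymbol\phi(P))+\phi_C(P),\qquad H(\xi)=C+\sum_{j=1}^N\xi_jA_j,\qquad E(P)=H\big(\nabla\Phi(\boldsymbol\phi(P))\big). \tag{2.1}$$

The matrix $E(P)$ is the gradient of $f$ in $\mathbb H_m$. Hence $P$ is a KKT point exactly when it commutes with $E(P)$. The choice $\Phi(a,b)=a/b$ on $\{b>0\}$ gives (1.1) and (1.2).

We call $P$ a *$\pi$-projector* of $H$ if $P=\sum_{i\in\pi}u_iu_i^*$ for some orthonormal basis with $Hu_i=\lambda_i(H)u_i$. We call $P$ a *KKT point of type $\pi$* if it is a $\pi$-projector of $E(P)$. A point may have several types when $E(P)$ has multiple eigenvalues. Since orthonormal bases form a compact set, the relation "$P$ is a $\pi$-projector of $H$" is preserved under limits.

### 2.2 Minimax values

For a complete flag $F=(F_1\subset\dots\subset F_m)$, the Schubert variety

$$\Omega_\pi(F)=\{P\in\mathbb G:\dim(\operatorname{range}P\cap F_{\pi_i})\ge i,\ 1\le i\le\ell\}$$

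has real dimension $d_\pi=\beta\sum_i(\pi_i-i)$. Its class $\sigma_\pi\in\mathsf H_{d_\pi}(\mathbb G)$ does not depend on $F$. We use the following classical facts; see [8, 10] and, for the last one, [17].

**(S1)** The classes $\sigma_\pi$ form a basis of $\mathsf H_*(\mathbb G)$. If $d_\tau=d_\pi$, the intersection number of $\sigma_\tau$ and $\sigma_{\pi^\vee}$ is 1 for $\tau=\pi$ and 0 otherwise.

**(S2)** Let $\widehat\Omega_\pi(F)$ consist of the chains $S_1\subset\dots\subset S_\ell$ of subspaces with $\dim S_i=i$ and $S_i\subset F_{\pi_i}$. This iterated projective bundle is a closed manifold of dimension $d_\pi$. Sending a chain to the projector onto $S_\ell$ maps it onto $\Omega_\pi(F)$, and maps its fundamental class to $\sigma_\pi$.

**(S3)** If $F_i=\operatorname{span}(u_1,\dots,u_i)$ for an ordered orthonormal eigenbasis of $H$, then $\operatorname{tr}(HP)\ge s_\pi(H)$ on $\Omega_\pi(F)$. We call such an $F$ an eigenflag of $H$.

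For a continuous function $f$ on $\mathbb G$, define

$$\underline c_\pi(f)=\sup_{Z\in\sigma_\pi}\min_Z f,\qquad \overline c_\pi(f)=\inf_{Z\in\sigma_{\pi^\vee}}\max_Z f=-\underline c_{\pi^\vee}(-f). \tag{2.2}$$

Here $Z$ runs over singular cycles, and the inner extrema are taken over their supports. Both quantities are monotone in $f$ and 1-Lipschitz in the uniform norm. By (S1), every cycle in $\sigma_\pi$ meets every cycle in $\sigma_{\pi^\vee}$. Therefore

$$\underline c_\pi(f)\le\overline c_\pi(f). \tag{2.3}$$

We say that a subset of $\mathbb G$ *carries* a class if it contains a cycle representing that class.

## 3 A sufficient condition for KKT points of all types

**Theorem 3.1.** *Let $f$ be given by (2.1) with admissible matrices, and suppose that*

$$n_+(\nabla^2\Phi(y))\le\beta\quad\text{and}\quad n_-(\nabla^2\Phi(y))\le\beta\qquad\text{for all }y\in U. \tag{3.1}$$

*Then for every index set $\pi$ there is a KKT point $P_\pi$ of type $\pi$ such that*

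$$\underline c_\pi(f)=f(P_\pi)=\overline c_\pi(f). \tag{3.2}$$

We denote the common value by $c_\pi(f)$. The Hessian of $a/b$ has determinant $-b^{-4}<0$, so the theorem applies to every instance of (1.1).

The proof is based on the function

$$g(y,\xi)=\Phi(y)-\xi^\top y+s_\pi(H(\xi)). \tag{3.3}$$

Where $H(\xi)$ has simple spectrum, its critical points correspond to KKT points of type $\pi$. We first select a saddle point of a smoothed version of $g$. We then compare its level with (2.2). Finally we show that, as the smoothing is removed, the saddle point yields a projector and not a mixture of projectors.

Throughout this section, $K\subset U$ is a compact convex polytope containing $\boldsymbol\phi(\mathbb G)$ in its interior, and $Y=K\times\mathbb R^N$. We use three standard facts from sheaf cohomology [4].

**(T1)** If $X'$ is closed in a locally compact space $X$, then $\mathsf H_c^j(X\setminus X')\to\mathsf H_c^j(X)\to\mathsf H_c^j(X')$ is exact. If $X\subset\mathbb R^n$ is compact, then $\mathsf H_c^j(X\setminus X')=\mathsf H^j(X,X')$, and each class in this group extends to a pair of open neighborhoods.

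**(T2)** If $X$ is closed in an $n$-manifold $O$, then $\mathsf H_c^j(X)\cong\mathsf H_{n-j}(O,O\setminus X)$, compatibly with inclusions of open sets.

**(T3)** Let a locally compact space $X$ map continuously to a real algebraic set of dimension at most $d$. If $\mathsf H_c^j$ of every fiber vanishes for $j>e$, then $\mathsf H_c^j(X)=0$ for $j>d+e$. This follows from the Leray spectral sequence with compact supports.

### 3.1 Selecting a saddle point

We say that a relatively open set $W\subset Y$ *spans* if the map $\mathsf H_c^N(W)\to\mathsf H_c^N(Y)\cong\mathbb Z_2$ is nonzero. This is a homological substitute for containing the graph of a continuous map $K\to\mathbb R^N$. Any relatively open subset of $Y$ containing a spanning set also spans.

The next lemma is a version of the homological saddle point theorem [7] combined with the duality in [15]. We prove it in the form needed here.

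**Lemma 3.2.** *Let $G(y,\xi)=h(y,\xi)-\xi^\top y$, where $h$ is smooth on $\mathbb R^{2N}$ and has bounded gradient. Then $G$ has a critical point, with value $\gamma$, such that*

(a) *$n_+(\nabla^2G)\le N$ and $n_-(\nabla^2G)\le N$ at this point;*

(b) *for every $\delta>0$, both $Y\cap\{G>\gamma-\delta\}$ and $Y\cap\{G<\gamma+\delta\}$ span.*

*Proof.* Let $|\nabla h|\le L$. Then $|\nabla G(y,\xi)|\ge|(y,\xi)|-L$. Hence $G$ satisfies the Palais–Smale condition, and its critical points lie in the ball of radius $L$. Assume first that they are nondegenerate, and thus finite in number.

The function $G(y,-y)$ is bounded below, while $G(y,y)\to-\infty$ as $|y|\to\infty$. Put $\kappa=\max_K|y|$. Choose $R>\kappa$ so large that

$$R^2>R\kappa+L(R+\kappa) \tag{3.4}$$

and that the sphere $S=\{(\xi,\xi):|\xi|=R\}$ satisfies $a:=\max_SG<\inf_yG(y,-y)$.

The map $(y,\xi)\mapsto y+\xi$ shows that the reduced $(N-1)$-cycle $S$ does not bound in $\{G\le c\}$ when $a\le c<\inf_yG(y,-y)$. It does bound for large $c$. Let $\gamma>a$ be the infimum of the levels at which it bounds. For small $\delta>0$, the exact sequence of the pair gives

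$$\mathsf H_N(\{G\le\gamma+\delta\},\{G\le\gamma-\delta\})\ne0.$$

By Morse theory [7], there is a critical point of index $N$ at level $\gamma$. This proves (a).

The sphere $S$ misses $Y$ and bounds a chain in $O=\{G<\gamma+\delta\}$. That chain defines a class in $\mathsf H_N(O,O\setminus Y)$. Its image in $\mathsf H_N(\mathbb R^{2N},\mathbb R^{2N}\setminus Y)$ is nonzero, because the $y$-projection of $S$ surrounds $K$. By (T2), $O\cap Y$ spans.

Suppose that $Y\cap\{G>\gamma-\delta\}$ does not span. We may decrease $\delta$ so that $\gamma-\delta>a$. Let $\mathbb B$ be the closed ball of radius $R$ in $\mathbb R^N$. Let $\theta$ be the pullback to $(K\times\mathbb B,K\times\partial\mathbb B)$ of the generator of $\mathsf H^N(\mathbb B,\partial\mathbb B)$. Its extension by zero generates $\mathsf H_c^N(Y)$. By (T1), $\theta$ therefore restricts nontrivially to the part of this pair where $G\le\gamma-\delta$.

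Consequently $\theta$ also restricts nontrivially to the part where $G<\gamma-\delta/2$. This latter pair is locally contractible, so its Čech and singular cohomology agree. It thus contains a relative singular cycle $Z$ with $\langle\theta,Z\rangle=1$. The $\xi$-projection of $\partial Z$ is then the fundamental class of $\partial\mathbb B$.

Move $\partial Z$ by the homotopy $((1-t)y+t\xi,\xi)$, $0\le t\le1$. Along it, (3.4) gives

$$\frac{dG}{dt}=(\nabla_yh-\xi)^\top(\xi-y)\le L(R+\kappa)-R^2+R\kappa<0.$$

Hence $\partial Z$ is homologous to $S$ in $\{G\le\gamma-\delta/2\}$, so $S$ bounds there. This contradicts the definition of $\gamma$ and proves (b).

For general $G$, take a smooth compactly supported function $\chi$ equal to 1 on the ball of radius $L+1$. By Sard's theorem, there are linear forms $l_n\to0$ such that $G+\chi l_n$ has only nondegenerate critical points, all in that ball. Apply the first part and pass to a convergent subsequence of the selected points. Property (a) passes to the limit because $n_\pm$ are lower semicontinuous. Property (b) passes to the limit by uniform convergence. □

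### 3.2 From spanning sets to Schubert classes

**Lemma 3.3.** *Let $\psi$ be smooth on $U$ with $n_-(\nabla^2\psi)\le\beta$ everywhere. Then $\mathsf H_c^j(K\cap\{\psi>a\})=0$ for all $a\in\mathbb R$ and $j>\beta$.*

*Proof.* The group is $\mathsf H^j(K,K_a)$, where $K_a=K\cap\{\psi\le a\}$. Write $K=\bigcap_p\{l_p\le0\}$ with finitely many affine functions $l_p$. For large $n$, the set $U_n=\bigcap_p\{l_p<1/n\}$ has compact closure in $U$. On $U_n$, put

$$\psi_n(y)=\psi(y)+\varepsilon_n\sum_p\frac1{1/n-l_p(y)}+\eta_n^\top y.$$

Choose $\varepsilon_n>0$ and $\eta_n$ so small that $\psi_n\ge\psi-1/n$ on $U_n$ and $\psi_n\le\psi+1/n$ on $K$. By Sard's theorem, we may also arrange that $\psi_n$ is a Morse function. It is proper and bounded below. Its critical points have index at most $\beta$, because the added terms are convex.

Take a regular value $a_n\in(a+1/n,a+2/n)$, and let $U_n'=\{\psi_n\le a_n\}$. Up to homotopy, $U_n$ is obtained from $U_n'$ by attaching cells of dimension at most $\beta$. Thus $\mathsf H^j(U_n,U_n')=0$ for $j>\beta$.

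We have $K_a\subset U_n'\subset U_n\cap\{\psi\le a+3/n\}$. So for large $n$, the pair $(U_n,U_n')$ lies between $(K,K_a)$ and any given pair of its open neighborhoods. The claim follows from (T1). □

Let $\Sigma$ be the algebraic set of those $\xi\in\mathbb R^N$ for which $H(\xi)$ has a multiple eigenvalue.

**Lemma 3.4.** *Suppose that $n_-(\nabla^2\Phi)\le\beta$ on $U$, and that $\Sigma$ is empty or has dimension at most $N-\beta-1$. If $W=Y\cap\{g>c\}$ spans, then $\{f>c\}$ carries $\sigma_\pi$.*

*Proof.* Put $W_\Sigma=W\cap(K\times\Sigma)$ and $W'=W\setminus W_\Sigma$. Lemma 3.3 applies to each fiber of $W_\Sigma\to\Sigma$. Hence $\mathsf H_c^N(W_\Sigma)=0$ by (T3). By (T1), some $\omega\in\mathsf H_c^N(W')$ has nonzero image in $\mathsf H_c^N(Y)$.

The manifold $\Xi=\mathbb R^N\setminus\Sigma$ is connected, since $\Sigma$ has codimension at least two. Thus $\mathsf H_c^N(K\times\Xi)\cong\mathsf H_c^N(\Xi)\cong\mathbb Z_2$. The image of $\omega$ in this group is nonzero. It is therefore the pullback of the class $\theta_\Xi\in\mathsf H_c^N(\Xi)$ dual to a point.

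For $\xi\in\Xi$, the eigenflag $F(\xi)$ of $H(\xi)$ is unique and depends smoothly on $\xi$. Let $\mathcal E\to\Xi$ be the bundle with fibers $\widehat\Omega_\pi(F(\xi))$. Its total space is a manifold of dimension $N+d_\pi$. Each point of $\mathcal E$ determines a pair $(P,\xi)$ with $P\in\Omega_\pi(F(\xi))$. Sending that point to $(\boldsymbol\phi(P),\xi)$ defines a proper map $\iota:\mathcal E\to K\times\Xi$.

Let $\mathcal E'=\iota^{-1}(W')$. By (T2), the class $\iota^*\omega\in\mathsf H_c^N(\mathcal E')$ is dual to a $d_\pi$-cycle $Z$ in $\mathcal E'$. Its extension by zero to $\mathcal E$ is the pullback of $\theta_\Xi$, which is dual to a fiber. So $Z$ is homologous in $\mathcal E$ to a fiber. By (S2), its image in $\mathbb G$ represents $\sigma_\pi$.

At any point of $\mathcal E'$, write $y=\boldsymbol\phi(P)$. Then (S3) gives

$$f(P)=\Phi(y)-\xi^\top y+\operatorname{tr}(H(\xi)P)\ge g(y,\xi)>c.$$

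Thus the image of $Z$ lies in $\{f>c\}$. □

### 3.3 Excluding mixtures of eigenspaces

The matrices with a multiple eigenvalue form finitely many submanifolds of $\mathbb H_m$, one for each pattern of multiplicities. Let $\mathcal D_i$ be the one on which $\lambda_i=\lambda_{i+1}$ is the only coincidence. By the count of von Neumann and Wigner [16], $\mathcal D_i$ has codimension $\beta+1$, and all other patterns have codimension at least $2\beta+2$.

Near $H_0\in\mathcal D_i$, choose a smoothly varying orthonormal basis of the invariant plane belonging to $\lambda_i,\lambda_{i+1}$. Write the compression of $H$ to this plane as $\mu I+\frac12\sum_a z_aT_a$. Then $z$ is a submersion into $\mathbb R^{\beta+1}$ near $H_0$, its zero set is $\mathcal D_i$, and

$$\lambda_i-\lambda_{i+1}=|z|. \tag{3.5}$$

*Proof of Theorem 3.1.* We proceed in four steps.

**Step 1: reduction to generic $C$.** Types are preserved under limits, and the values (2.2) are continuous in $C$. By compactness of $\mathbb G$, it suffices to prove the theorem for a dense set of matrices $C$. By parametric transversality, we may assume that both maps

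$$\xi\mapsto H(\xi)\quad(\xi\in\mathbb R^N),\qquad y\mapsto H(\nabla\Phi(y))\quad(y\in U)$$

are transversal to all the submanifolds above.

Transversality of the first map gives the hypothesis on $\Sigma$ in Lemma 3.4. By (3.1), the derivative of the second map has rank at most $2\beta$. Hence every matrix $H(\nabla\Phi(y))$ has simple spectrum or belongs to some $\mathcal D_i$.

**Step 2: smoothing.** Let $X_1,\dots,X_m$ be independent random variables with a common smooth even density that is positive on $(-\frac12,\frac12)$ and zero elsewhere. Define

$$p_\varepsilon(\xi)=\mathbb E\,s_\pi\big(\operatorname{diag}(\lambda_j(H(\xi))+\varepsilon X_j)_{j=1}^m\big).$$

Then $|p_\varepsilon(\xi)-s_\pi(H(\xi))|\le\ell\varepsilon$. As a smooth symmetric function of the eigenvalues, $p_\varepsilon$ is smooth in $\xi$ [12]. The gradient formula for spectral functions [13] gives

$$\nabla p_\varepsilon(\xi)=\boldsymbol\phi(Q),\qquad Q=\sum_{j=1}^m w_ju_ju_j^*. \tag{3.6}$$

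Here $(u_j)$ is an ordered orthonormal eigenbasis of $H(\xi)$, and $w_j$ is the probability that $\lambda_j+\varepsilon X_j$ occupies a position in $\pi$ after sorting. Thus $Q$ is an average of elements of $\mathbb G$, and $\nabla p_\varepsilon(\xi)\in K$.

Choose a smooth compactly supported function $\widehat\Phi$ on $\mathbb R^N$ that equals $\Phi$ near $K$. Apply Lemma 3.2 to

$$g_\varepsilon(y,\xi)=\widehat\Phi(y)-\xi^\top y+p_\varepsilon(\xi).$$

We obtain a critical point $(y_\varepsilon,\xi_\varepsilon)$ with value $\gamma_\varepsilon$. If $Q_\varepsilon$ denotes the matrix (3.6) at $\xi_\varepsilon$, then

$$y_\varepsilon=\boldsymbol\phi(Q_\varepsilon)\in K,\qquad \xi_\varepsilon=\nabla\Phi(y_\varepsilon). \tag{3.7}$$

Pass to a sequence $\varepsilon\to0$ along which the eigenbases and weights converge. Denote the resulting limits by $Q_0,y_0,\xi_0$, and put $\gamma=\lim\gamma_\varepsilon=g(y_0,\xi_0)$.

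**Step 3: $Q_0$ is a $\pi$-projector of $H(\xi_0)$.** The random perturbation cannot reverse two eigenvalues that are more than $\varepsilon$ apart. The claim is therefore immediate unless $H(\xi_0)\in\mathcal D_i$ and exactly one of $i,i+1$ belongs to $\pi$. In that case put $\varsigma=1$ if $i\in\pi$, and $\varsigma=-1$ otherwise.

Let $\psi(t)=\mathbb E|t+X_1-X_2|$. This function is smooth and even, with $\psi''>0$ on $(-1,1)$ and $\psi'(t)=1$ for $t\ge1$. So $\Psi(z)=\psi(|z|)$ is smooth on $\mathbb R^{\beta+1}$, and its Hessian is positive definite for $|z|<1$.

By (3.5), for small $\varepsilon$ and for $\xi$ in a fixed neighborhood of $\xi_0$,

$$p_\varepsilon(\xi)=r(\xi)+\frac{\varsigma\varepsilon}2\,\Psi\Big(\frac{z(\xi)}\varepsilon\Big),\qquad r=\frac{\lambda_i+\lambda_{i+1}}2+\sum_{j\in\pi\setminus\{i,i+1\}}\lambda_j. \tag{3.8}$$

Here $z(\xi)$ stands for $z(H(\xi))$, and $r$ is smooth and independent of $\varepsilon$. With $t_\varepsilon=|z(\xi_\varepsilon)|/\varepsilon$, the weights at $\xi_\varepsilon$ are

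$$w_i=\tfrac12\big(1+\varsigma\psi'(t_\varepsilon)\big),\qquad w_{i+1}=1-w_i.$$

Every other weight is 1 or 0 according as its index does or does not belong to $\pi$. It therefore suffices to prove that $\liminf t_\varepsilon\ge1$.

Suppose instead that $z(\xi_\varepsilon)/\varepsilon\to\zeta$ along a subsequence, with $|\zeta|<1$. Write

$$G_\varepsilon=\nabla^2\Phi(y_\varepsilon),\qquad \Lambda_\varepsilon=\nabla^2p_\varepsilon(\xi_\varepsilon),\qquad J=Dz(\xi_0).$$

Differentiating (3.8) twice gives

$$2\varepsilon\varsigma\Lambda_\varepsilon\longrightarrow J^\top\nabla^2\Psi(\zeta)J.$$

By transversality of the second map in Step 1, $J\nabla^2\Phi(y_0)$ maps onto $\mathbb R^{\beta+1}$. Choose a subspace $\mathcal U$ of dimension $\beta+1$ on which it is injective. For small $\varepsilon$, the matrix $\varsigma(G_\varepsilon\Lambda_\varepsilon G_\varepsilon-G_\varepsilon)$ is positive definite on $\mathcal U$. Fix such an $\varepsilon$. By (3.1), $\varsigma G_\varepsilon$ is positive semidefinite on a subspace $\mathcal V$ of dimension at least $N-\beta$.

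The Hessian of $g_\varepsilon$ at the selected point is

$$M=\begin{pmatrix}G_\varepsilon&-I\\-I&\Lambda_\varepsilon\end{pmatrix}.$$

For $u\in\mathcal U$, $v\in\mathcal V$ and $x=(u+v,G_\varepsilon u)$, we compute

$$\varsigma\,x^\top Mx=\varsigma\,v^\top G_\varepsilon v+\varsigma\,u^\top(G_\varepsilon\Lambda_\varepsilon G_\varepsilon-G_\varepsilon)u\ge0. \tag{3.9}$$

If $Mx=0$, then (3.9) forces $u=0$, and the second block row of $M$ forces $v=0$. Hence these vectors $x$ form a subspace of dimension at least $N+1$ that meets $\ker M$ trivially. The form $\varsigma M$ is nonnegative on the direct sum of this subspace and $\ker M$. It follows that $n_+(\varsigma M)\ge N+1$, contrary to Lemma 3.2(a). This proves the claim.

**Step 4: the value.** By Step 3 and (3.7), $P_\pi:=Q_0$ satisfies $E(P_\pi)=H(\xi_0)$ and is a KKT point of type $\pi$. Moreover,

$$\gamma=\Phi(y_0)-\xi_0^\top y_0+\operatorname{tr}(H(\xi_0)P_\pi)=f(P_\pi).$$

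Since $g_\varepsilon\to g$ uniformly on $Y$, Lemma 3.2(b) shows that $Y\cap\{g>\gamma-\delta\}$ and $Y\cap\{g<\gamma+\delta\}$ span for every $\delta>0$. Applying Lemma 3.4 to the first set gives $\underline c_\pi(f)\ge\gamma$.

Replacing $(\Phi,C,\pi)$ by $(-\Phi,-C,\pi^\vee)$ replaces $f$ by $-f$, $\Sigma$ by $-\Sigma$, and $g(y,\xi)$ by $-g(y,-\xi)$. Spanning is invariant under $\xi\mapsto-\xi$. So Lemma 3.4, applied to the second set, gives $\overline c_\pi(f)\le\gamma$. Together with (2.3), this proves (3.2). □

**Remark 3.5.** For $\pi=\{1,\dots,\ell\}$, the class $\sigma_\pi$ is that of a point, and $c_\pi(f)=\max f$. Any given global maximizer $P_0$ becomes the only one when $C$ is replaced by $C+\varepsilon P_0$. It is therefore a $\pi$-projector of $E(P_0)+\varepsilon P_0$. Letting $\varepsilon\to0$ recovers [19, Theorem 4.1].

The values $c_\pi(f)$ retain several properties of the sums $s_\pi(C)$, to which they reduce when $\Phi=0$.

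**Corollary 3.6.** *Under the assumptions of Theorem 3.1, the following hold.*

(a) *For each $c$, the image of $\mathsf H_*(\{f>c\})$ in $\mathsf H_*(\mathbb G)$ has the basis $\{\sigma_\pi:c_\pi(f)>c\}$.*

(b) *If $\pi_i\le\tau_i$ for all $i$, then $c_\pi(f)\ge c_\tau(f)$.*

(c) *Let $\ell\le m-2$, and let $\hat f$ be obtained by compressing all matrices to a hyperplane of $\mathbb F^m$. For an index set $\pi\subset\{1,\dots,m-1\}$, put $\pi+1=\{i+1:i\in\pi\}$. Then*

$$c_\pi(f)\ge c_\pi(\hat f)\ge c_{\pi+1}(f).$$

*Proof.* (a) If $c_\pi(f)>c$, then $\sigma_\pi$ is in the image by (2.2). Conversely, let $Z$ be a cycle in $\{f>c\}$ whose class involves $\sigma_\pi$. By (S1), it meets every cycle in $\sigma_{\pi^\vee}$. Hence $\overline c_\pi(f)\ge\min_Zf>c$.

(b) The image in (a) is closed under cap products with classes of $\mathsf H^*(\mathbb G)$. By Pieri's formula [8, 10], capping $\sigma_\tau$ with the generator of $\mathsf H^\beta(\mathbb G)$ gives the sum of the classes whose index sets arise by lowering one element of $\tau$ by one. Apply (a) and iterate.

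(c) The inclusion of the smaller Grassmannian sends $\sigma_\pi$ to $\sigma_\pi$, and sends its dual class to $\sigma_{(\pi+1)^\vee}$. Thus $\underline c_\pi(f)\ge\underline c_\pi(\hat f)$ and $\overline c_\pi(\hat f)\ge\overline c_{\pi+1}(f)$. Apply (3.2) to both $f$ and $\hat f$. □

## 4 Necessity of the condition, and sums of trace ratios

If (3.1) fails at even one point, then some type can be lost, in every dimension.

**Theorem 4.1.** *Let $\Phi$ be smooth on $U$, let $y_0\in U$, and let $1\le\ell<m$. Suppose that an index set $\pi$ satisfies one of the following conditions:*

(a) *$n_-(\nabla^2\Phi(y_0))>\beta$ and $\pi\ne\{m-\ell+1,\dots,m\}$;*

(b) *$n_+(\nabla^2\Phi(y_0))>\beta$ and $\pi\ne\{1,\dots,\ell\}$.*

*Then there is a nonempty open set of admissible tuples $(A_1,\dots,A_N,C)$ for which (2.1) has no KKT point of type $\pi$. Each $A_j$ can be taken arbitrarily close to $(y_0)_jI/\ell$.*

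*Proof.* In case (a), put $\varsigma=1$ and choose $i<m$ with $i\in\pi$ and $i+1\notin\pi$. In case (b), put $\varsigma=-1$ and choose $i\notin\pi$ with $i+1\in\pi$. Let $v_0,\dots,v_\beta$ be a basis of a subspace on which $\varsigma\nabla^2\Phi(y_0)$ is negative definite.

Embed the matrices $T_a$ in rows and columns $i,i+1$. Let $D$ be diagonal, with strictly decreasing entries except that $D_{ii}=D_{i+1,i+1}$. For small $\varepsilon>0$, put

$$A_j=\frac{(y_0)_j}{\ell}I+\varepsilon\sum_a(v_a)_jT_a,\qquad C=D-\sum_j\partial_j\Phi(y_0)A_j.$$

Then $y:=\boldsymbol\phi(P)=y_0+\varepsilon\sum_a\operatorname{tr}(T_aP)v_a$, so the tuple is admissible. With $\eta=\nabla\Phi(y)-\nabla\Phi(y_0)$, we have

$$E(P)=D+\frac{\eta^\top y_0}\ell I+Z,\qquad Z=\varepsilon\sum_a(\eta^\top v_a)T_a.$$

For small $\varepsilon$, uniformly in $P$, the eigenvalues in positions $i,i+1$ come from the $2\times2$ block and are separated from the others.

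Suppose that $P$ has type $\pi$. Its $2\times2$ block is then $uu^*$, where $u$ is a unit eigenvector of the block $Z$. The corresponding eigenvalue is the larger one if $\varsigma=1$ and the smaller one if $\varsigma=-1$. Since $Z$ is traceless,

$$0\le\varsigma\operatorname{tr}(ZP)=\varsigma\big(\nabla\Phi(y)-\nabla\Phi(y_0)\big)^\top(y-y_0). \tag{4.1}$$

On the other hand, $\sum_a(u^*T_au)^2=1$. So $y-y_0$ is a nonzero vector of size $O(\varepsilon)$ in the span of the $v_a$. The right side of (4.1) is therefore negative for small $\varepsilon$, a contradiction.

Finally, the absence of type $\pi$ is an open condition, because types are preserved under limits. □

We now consider the sum

$$f(P)=\sum_{j=1}^k\frac{\phi_{A_j}(P)}{\phi_{B_j}(P)},\qquad E(P)=\sum_{j=1}^k\Big(\frac{A_j}{\phi_{B_j}(P)}-\frac{\phi_{A_j}(P)}{\phi_{B_j}(P)^2}B_j\Big), \tag{4.2}$$

where $A_j,B_j\in\mathbb H_m$ and every $B_j$ is positive definite. Theorem 3.1 applies directly when $k\le\beta$. Clearing one denominator gains one more ratio.

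**Theorem 4.2.** *Let $1\le\ell<m$, and let $\pi$ be any index set.*

(a) *If $k\le\beta+1$, every function (4.2) has a KKT point of type $\pi$ satisfying (3.2). Corollary 3.6 also holds for these functions.*

(b) *If $k\ge\beta+2$, there is a nonempty open set of data for which (4.2) has no KKT point of type $\pi$.*

*Proof.* (a) By adding zero ratios, we may assume that $k=\beta+1$. Write $a_j=\phi_{A_j}$, $b_j=\phi_{B_j}$ and $c=\underline c_\pi(f)$. The function

$$\tilde f=b_k(f-c)=\sum_{j=1}^{\beta}\frac{a_jb_k}{b_j}+\phi_{A_k-cB_k}$$

has the form (2.1) on the convex set where all $b_j>0$. Its $j$-th summand has second differential

$$\frac2{b_j}\Big(da_j-\frac{a_j}{b_j}db_j\Big)\Big(db_k-\frac{b_k}{b_j}db_j\Big).$$

A product of two linear forms has at most one eigenvalue of each sign. Since $n_\pm$ are subadditive, (3.1) holds.

The function $b_k$ lies between two positive constants on $\mathbb G$. Hence $\underline c_\pi(\tilde f)$ has the same sign as $\underline c_\pi(f)-c$, and likewise for $\overline c_\pi$. In particular, $\underline c_\pi(\tilde f)=0$. Theorem 3.1 gives $\overline c_\pi(\tilde f)=0$, and so $\overline c_\pi(f)=c$.

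It also gives a point $P$ of type $\pi$ for $\tilde f$ with $f(P)=c$. There the gradient of $\tilde f$ is $b_kE+(f-c)B_k=b_kE$. Thus $P$ has type $\pi$ for $f$. The proof of Corollary 3.6 uses only (3.2), so it applies unchanged.

(b) The Hessian of $\Phi=\sum_{j<k}a_j/b_j$ has $k-1>\beta$ eigenvalues of each sign. So at least one case of Theorem 4.1 applies to $\pi$. The resulting matrices $B_j$ are close to positive multiples of $I$, and hence are positive definite. Take $A_k=C$ and $B_k=I/\ell$. Then the matrices $E(P)$ in (4.2) and (2.1) differ by a multiple of $I$, which does not affect types. Openness follows as before. □

## 5 A planar formula for the critical values

We return to (1.1), over either field. Write $b=\phi_B$ and $r=\phi_A/\phi_B$. Choose a rectangle $\mathcal Q=[\rho_-,\rho_+]\times[t_-,t_+]$ whose interior contains $(r(P),1/b(P))$ for every $P\in\mathbb G$. Define

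$$h_\pi(\rho,t)=\rho+s_\pi\big(C+t(A-\rho B)\big).$$

**Theorem 5.1.** *For the objective (1.1) and every index set $\pi$,*

$$c_\pi(f)=\sup_\Gamma\min_\Gamma h_\pi=\inf_{\Gamma'}\max_{\Gamma'}h_\pi. \tag{5.1}$$

*Here $\Gamma$ runs over the paths in $\mathcal Q$ from $(\rho_-,t_+)$ to $(\rho_+,t_-)$, and $\Gamma'$ runs over those from $(\rho_-,t_-)$ to $(\rho_+,t_+)$.*

*Proof.* Denote the supremum by $\alpha$ and the infimum by $\alpha'$. We use the identity

$$\mathcal L(P,\rho,t):=\rho+\operatorname{tr}\big([C+t(A-\rho B)]P\big)=f(P)-b\,(\rho-r)(t-1/b). \tag{5.2}$$

Suppose that $h_\pi>c$ on a path $\Gamma(\tau)$, $0\le\tau\le1$. Matrices with multiple eigenvalues have codimension at least two. We may therefore approximate the corresponding matrix path uniformly by a path with simple spectrum. Let $F(\tau)$ be its continuous family of eigenflags. For a sufficiently close approximation, (S3) gives $\mathcal L(P,\Gamma(\tau))>c$ on $\Omega_\pi(F(\tau))$.

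The manifolds $\widehat\Omega_\pi(F(\tau))$ form a cylinder over $[0,1]$. On it, the function

$$\vartheta=(\rho-r)-(t-1/b)$$

is negative at $\tau=0$ and positive at $\tau=1$. At its zeros, (5.2) gives $f\ge\mathcal L>c$. Take a regular level near zero of a close smooth approximation to $\vartheta$. This level is homologous to an end of the cylinder, and $f>c$ on it. By (S2), $\{f>c\}$ carries $\sigma_\pi$. Hence $\alpha\le\underline c_\pi(f)$.

For $\Gamma'$, use the eigenflags of the negated matrices, the index set $\pi^\vee$, and $\vartheta=(\rho-r)+(t-1/b)$. At the zeros of this function, $f\le\mathcal L$. The same argument gives $\overline c_\pi(f)\le\alpha'$.

It remains to prove $\alpha'\le\alpha$. The Lidskii–Wielandt inequalities [17] state that

$$\min_{P\in\mathbb G}\operatorname{tr}(\Delta P)\le s_\pi(H+\Delta)-s_\pi(H)\le\max_{P\in\mathbb G}\operatorname{tr}(\Delta P).$$

Together with (5.2), they show that $h_\pi$ is monotone on each side of $\mathcal Q$. It increases toward whichever of $(\rho_-,t_+)$ and $(\rho_+,t_-)$ lies on that side.

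Given $c$ and $\delta>0$, choose a grid on whose cells $h_\pi$ varies by less than $\delta$. By the Hex theorem [11], either a chain of neighboring vertices with $h_\pi>c$ joins the sides $\rho=\rho_\pm$, or a chain with $h_\pi\le c$ joins the sides $t=t_\pm$. Extend the chain along these sides to the appropriate corners. In the first case we get $\alpha\ge c-\delta$, and in the second $\alpha'\le c+\delta$. Since $c$ and $\delta$ are arbitrary, $\alpha'\le\alpha$. □

The function $h_\pi$ is Lipschitz on $\mathcal Q$. Thus (5.1) gives $c_\pi(f)$ to accuracy $\varepsilon$ by a bottleneck path computation on a grid of $O(\varepsilon^{-2})$ points, with a constant depending on the data. The same eigenvalue computations serve all index sets. Formula (5.1) also shows that, for real data, the values $c_\pi(f)$ are the same on the real and complex Grassmannians.

For $\ell=1$, one might hope to use only linear subspaces in (2.2), as in the Courant–Fischer theorem. This is not possible.

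**Proposition 5.2.** *In (1.1), take $\mathbb F=\mathbb R$, $m=4$, $\ell=1$ and*

$$A=\operatorname{diag}(161,-159,-83,77),\quad B=\operatorname{diag}(3,1,1,3),\quad C=\operatorname{diag}(-80,80,40,-40).$$

*Then, with $v$ restricted to unit vectors,*

$$\max_{\dim\mathcal S=2}\,\min_{v\in\mathcal S}f(v)\le0<c_{\{2\}}(f)\le\min_{\dim\mathcal S=3}\,\max_{v\in\mathcal S}f(v).$$

*Proof.* The last inequality follows from (2.2) and (3.2). Put $x_i=v_i^2$ and

$$p=x_1-x_2-x_3+x_4,\qquad q=p+x_1-x_2,\qquad w=x_1+x_2-3x_3-3x_4.$$

Then $v^\top Bv=2+p$, $v^\top Av=w+80q$ and $v^\top Cv=-40q$. So $f$ has the sign of $w-40pq$.

Consider the two segments from $x=\frac12(1,1,0,0)$ to $\frac1{12}(5,0,7,0)$ and to $\frac1{12}(0,5,0,7)$. On either one, with parameter $\tau\in[0,1]$,

$$w-40pq=1-\tfrac73\tau+\tfrac53\tau^2>0.$$

Traverse their union starting from $\frac1{12}(5,0,7,0)$, with $v_i=\sqrt{x_i}$, and return with the signs of $v_1,v_3$ reversed. This joins a vector to its negative within $\{f>0\}$. The resulting loop in $\mathbb{RP}^3$ represents $\sigma_{\{2\}}$, so $c_{\{2\}}(f)>0$.

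Suppose that $f>0$ on a plane $\mathcal S$. Choose a unit vector in $\mathcal S$ with $v_2=0$. For this vector, $p\ge2x_1-1$, $q=p+x_1$ and $w=4x_1-3\le1$. If $pq\ge0$, then $w>0$. This gives $x_1>3/4$, $p>1/2$ and $q>1$, contradicting $w>40pq$. Hence $p<0<q$, which implies $x_1<1/2$ and $w<0$.

Interchanging the indices $1,2$ and also $3,4$ negates $p,q$ and preserves $w$. So a unit vector in $\mathcal S$ with $v_1=0$ has $p>0$ and $w<0$. The lines in $\mathcal S$ on which the quadratic form $w$ is negative form a connected set. One of them therefore has $p=0$ and $w<0$. There $f<0$, a contradiction. □

## 6 Concluding remarks

The condition of Zhang and Li for a global maximizer is the first of $\binom m\ell$ statements, one for each Schubert class. The minimax level of the class $\pi$ always contains a solution of (1.2) whose eigenvalues occupy the positions $\pi$. The reason is a comparison of dimensions. Eigenvalue crossings have codimension $\beta+1$, while the nonlinearity has at most $\beta$ convex and at most $\beta$ concave directions. By Theorems 3.1 and 4.1, this comparison decides exactly which functions $\Phi$ have solutions of all types for all admissible matrices.

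Two questions remain open. First, a sum of more than $\beta+1$ ratios may miss a prescribed type $\pi$. We do not know whether it must have a KKT point of some type $\tau$ with $\sum_i|\tau_i-\pi_i|$ bounded in terms of the number of ratios alone. Second, [19, (6.1)] proposes the objective $\operatorname{tr}((V^\top AV)(V^\top BV)^{-1})+\operatorname{tr}(V^\top CV)$. Our results do not cover it when $\ell>1$.
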